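# Cost Comparisons Across Mathematical Program Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The same mathematical programs can be connected into many different Mathematical Program Networks, and each node has preferences among the resulting equilibria. This article determines which strict preferences can arise, for any number of convex quadratic programs with unique equilibria. Without constraints, a source node never loses by being placed above all other nodes, and this is the only restriction. Every table of costs satisfying these inequalities strictly is an average over games with one variable per node. It is also the table of a single potential game with strategic complements. With closed polyhedral constraints, local optimality invalidates all of the inequalities except those for two-level stars. With strict constraints, none remain. For the 47 four-node configurations, the numbers of attainable strict rankings in the three settings are exactly 47!/1536, 47!/4 and 47!.

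**Keywords:** Multilevel optimization · Commitment · Order of play · Potential games

## 1 Introduction

This article asks which comparisons between networks of decision-makers can be made without knowing their objectives. In the Mathematical Program Networks (MPNs) of Laine [9], the programs and the edges between them are specified separately. A fixed collection of programs therefore generates a table of equilibrium costs, with a row for each node and a column for each network. The question is which tables can occur.

Comparisons of this kind have a long history for two players. The basic observation is that a leader can commit to its Nash action, and so does at least as well as under simultaneous play [1]. Von Stengel and Zamir [15] treat this for general convex strategy sets, and find that most of their conclusions fail with three or more players. Gal-Or [4] relates first- and second-mover advantages to the slopes of the reaction curves. The closest precedent for the present question is von Stengel's result [14] that, in symmetric duopolies with a monotonicity property, the follower's payoff cannot lie between the Nash and leader payoffs.

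Less is known for larger networks. Kendall [7] exhibits a competition which favors the middle mover. Hu et al. [5] search for the best order of play, and Liu et al. [10] argue that changing the order typically moves the equilibrium. Khan et al. [8] compare several forest-shaped hierarchies numerically. Laine [9, Section 6.2] ranks all 47 configurations of a four-node "constellation game" by the average cost of one node. The chain headed by that node comes first and the edgeless network comes last. This suggests that hierarchy may benefit every node, and the role of the network in other games is left open there.

These works concern two players, particular families of games, or particular pairs of networks. A complete list of the comparisons valid in all games does not appear to have been sought. Such a list is obtained here for convex quadratic programs, and it depends on the constraints allowed.

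| Constraints | Comparisons valid in every game | Result |
|---|---|---|
| None | A source weakly gains by being placed above all other nodes | Theorems 4.6 and 4.8 |
| Closed polyhedra | The same, but only when the other nodes have no edges among them | Theorem 5.3(a) |
| Not-necessarily closed polyhedra | None | Theorem 5.3(b) |

The valid inequalities follow from the classical commitment argument. The contribution is the converse: in each case, every table satisfying the listed inequalities strictly is realized exactly. The statement is in the spirit of the indeterminacy theorems for excess demand [2] and for voting [13].

Notation is fixed in Section 2, and cost tables are defined in Section 3. Unconstrained games are treated in Section 4 and constrained games in Section 5. Section 6 contains examples, including the four-node rankings, and Section 7 concludes.

## 2 Basic Notation

Write $[k]=\{1,\dots,k\}$ and $a_+=\max(a,0)$. The symbol $\chi(\cdot)$ equals 1 if its argument is true and 0 otherwise. Coordinate vectors are $e_t$, and $\mathbf 1$ is the vector of ones. For a matrix $M$, row $t$ is $M_t$, and $M_{UV}$ is the submatrix with rows $U$ and columns $V$.

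The closure and interior of a set $T$ are $\overline T$ and $\operatorname{Int}T$. For convex $T$ in a finite-dimensional space [12, Theorem 6.3],

$$\operatorname{Int}\overline T=\operatorname{Int}T. \tag{1}$$

## 3 Formulation

Throughout, there are $N\ge2$ nodes.

**Definition 3.1 (Game).** A game is a tuple $\{f^i,C^i,J^i\}_{i\in[N]}$. The disjoint index sets $J^i$ cover the coordinates of $x\in\mathbb R^n$ and specify the private variables $x^i$. Each cost $f^i$ is a convex quadratic function, bounded below on $\mathbb R^n$. Each feasible set $C^i$ is a finite intersection of open or closed halfspaces. The game is *unconstrained* if every $C^i=\mathbb R^n$, *closed* if every $C^i$ is closed, and *definite* if every cost has a positive definite Hessian.

The equilibria of an acyclic MPN depend on its edges only through reachability. A *network* is accordingly a strict partial order $P$, where $(i,j)\in P$ means that $j$ is a descendant of $i$. Let $\mathcal N$ be the set of networks on $[N]$, and let $D^i$ consist of $i$ and its descendants.

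A *source* has no ancestors. A *root* has every other node as a descendant. Deleting node $i$ gives the network $P-i$, and reinserting it as the root gives $P^{\uparrow i}$. When $P-i$ is edgeless, $P^{\uparrow i}$ is a *star*.

**Definition 3.2 (Equilibrium [9]).** A *slice* for node $i$ is a set obtained from
$$C^i\cap\bigcap_{j\in D^i\setminus\{i\}}S^j$$
by fixing the variables of all nodes outside $D^i$. The *solution graph* $S^i$ consists of the local minimizers of $f^i$ on its slices. An *equilibrium* is a point of $\bigcap_iS^i$.

The definition is recursive, starting from childless nodes. In particular, $S^i$ depends only on the restriction of $P$ to $D^i$.

**Definition 3.3 (Cost table).** A game is *determinate* if each $P\in\mathcal N$ has exactly one equilibrium $x(P)$. Its *table* is the array $c\in\mathbb R^{[N]\times\mathcal N}$ with entries $c_i(P)=f^i(x(P))$.

Two operations on games are used repeatedly. First, multiplying one cost by a positive number, or adding a constant to it, changes no solution graph. It only rescales or shifts one row of the table.

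Second, the *direct sum* of two games uses disjoint variables, adds each node's two costs, and imposes both sets of constraints. A point locally minimizes a separable function on a product set exactly when both components are local minimizers. By induction, the solution graphs of a direct sum are products. Direct sums therefore preserve determinacy and add tables. After rescaling, a finite sum of tables can also be read as an average.

### 3.1 Commitment Inequalities

Let $K$ be the polyhedral cone of tables satisfying

$$c_i(P^{\uparrow i})\le c_i(P)\qquad\text{whenever $i$ is a source but not the root of $P$.} \tag{2}$$

Let $K^\star\supseteq K$ be the cone defined by only those inequalities (2) in which $P^{\uparrow i}$ is a star. The interior of either cone is obtained by making its inequalities strict. The table with a 1 in entry $(i,P)$ and zeros elsewhere is denoted $u^{i,P}$.

## 4 Development

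The necessity of the inequalities is established first. The converse is then reduced to the approximation of three kinds of tables.

**Lemma 4.1.** The table of a determinate unconstrained game lies in $K$. The table of a determinate closed game lies in $K^\star$.

*Proof.* Let $i$ be a source of $P$. The graphs $S^j$, $j\ne i$, are the same in $P$ and $P^{\uparrow i}$. Hence $x(P)$ belongs to the unique slice $F$ of the root of $P^{\uparrow i}$. It suffices to show that $x(P^{\uparrow i})$ minimizes $f^i$ globally on $F$.

In an unconstrained game, all solution graphs are affine. Indeed, by induction the slices of a node are parallel affine spaces, and optimality means that an affine gradient is orthogonal to their common direction. Thus $F$ is affine, and a local minimizer of the convex function $f^i$ on $F$ is global.

Now let the game be closed and $P^{\uparrow i}$ a star. Each $j\ne i$ is childless, so its KKT conditions express $S^j$ as a finite union of projections of closed polyhedra. Thus $F$ is a finite union of closed polyhedra. A quadratic function bounded below on a nonempty closed polyhedron attains its infimum [3]. Hence $f^i$ has a global minimizer on $F$. This point is an equilibrium of $P^{\uparrow i}$, so it equals $x(P^{\uparrow i})$. ∎

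**Lemma 4.2.** Let $T$ be a set of tables closed under sums, positive multiples, and the addition of constants to rows. Suppose that, for each $i$, the closure $\overline T$ contains the tables which vanish outside row $i$ and whose row $i$ is one of the following functions of $P$:

- (A) $\chi(P=P_0)$, for any $P_0$ of which $i$ is not the root;
- (B) $\chi(P-i=Q)$, for any network $Q$ on $[N]\setminus\{i\}$;
- (C) $-\chi((j,i)\in P)$, for any $j\ne i$.

Then $K\subseteq\overline T$ and $\operatorname{Int}K\subseteq T$.

*Proof.* Let $c\in K$, and let $a_i(P)$ be the number of ancestors of $i$. Define $\lambda_P$ by
$$c_i(P)=c_i(P^{\uparrow i})-\mu\,a_i(P)+\lambda_P .$$
The first term depends only on $P-i$, so it is a constant plus a nonnegative combination of the functions (B). For $\mu\ge0$, the second term is a nonnegative combination of the functions (C).

The remainder $\lambda_P$ vanishes when $i$ is the root. It is nonnegative by (2) when $i$ is a source, and it is nonnegative in all other cases once $\mu$ is large. It is therefore a nonnegative combination of the functions (A). Summing over $i$ gives $c\in\overline T$, and (1) gives the second claim. ∎

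### 4.1 Scalar Games

In a *scalar game* on a node set $W$, node $t$ owns one unconstrained variable $x_t$. Up to a constant, its cost is
$$f^t(x)=\tfrac12x^\top H^tx-\langle b^t,x\rangle,$$
with $H^t$ positive semidefinite. Costs that are unbounded below are temporarily permitted, as are networks on subsets $U\subseteq W$. The variables outside $U$ then act as parameters.

For such a network, define vectors $v^t$, rows $M_t$ and numbers $\beta_t$ from the bottom up:

$$\begin{gathered}
v^t_t=1,\qquad v^t_s=0\quad(s\notin D^t),\qquad M_sv^t=0\quad(s\in D^t\setminus\{t\}),\\
M_t=(v^t)^\top H^t,\qquad \beta_t=\langle v^t,b^t\rangle .
\end{gathered}\tag{3}$$

The game is *regular* if $M_{UU}$ is nonsingular for every network on every $U\subseteq W$. This condition is read in order of increasing $|U|$, since nonsingularity on $D^t\setminus\{t\}$ makes $v^t$ well defined.

**Lemma 4.3.**

1. In a regular game, a network $P$ on $U$ has exactly one equilibrium $x(P)$ vanishing outside $U$. It solves $M_tx=\beta_t$ for $t\in U$.
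2. Regularity persists under small changes of the coefficients, and $x(P)$ varies continuously.
3. In a definite game, a network with a root has nonsingular $M_{UU}$ whenever all networks on smaller sets do.

*Proof.* By induction, $S^t=\{x:M_sx=\beta_s,\ s\in D^t\}$. Indeed, the slices of $t$ are lines with direction $v^t$, and the derivative of its convex cost along them is $M_tx-\beta_t$. This proves the first claim. The second holds because (3) involves only finitely many products and inverses.

For the third, let $t$ be the root. Replacing column $t$ of $M_{UU}$ by $M_{UU}v^t_U$ preserves the determinant. The only nonzero entry of the new column is $(v^t)^\top H^tv^t>0$, in row $t$. Its cofactor is the determinant for $P-t$. ∎

A sequence of definite regular games on $W$ is said to *single out* a network $P_0$ on $W$ if

$$\frac{\|x(P)\|}{\|x(P_0)\|}\to0
\qquad\text{and}\qquad
\frac{f^t(x(P))}{f^t(x(P_0))}\to0, \tag{4}$$

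with positive denominators. Here $P$ ranges over all other networks on subsets of $W$, and $t$ over all nodes other than the root of $P_0$, if there is one.

The next construction makes the equilibrium equations nearly singular for just one network.

**Lemma 4.4.** Every network $P_0$ without a root, on a set $W$ of $m\ge2$ nodes, can be singled out.

*Proof.* Put $L=I-\frac1m\mathbf 1\mathbf 1^\top$. For $\eta\ge0$ and $\theta\in\mathbb R$, let $\ell_t$ be row $t$ of $L-\eta\theta I$. Take
$$H^t=\ell_t^\top\ell_t+\eta A^t,\qquad b^t=\ell_t^\top,$$
where $A^t$ is diagonal with positive entries $\alpha_{ts}$. The game is definite for $\eta>0$. The estimates below are uniform for $\theta$ in a compact interval.

Consider a network on a proper subset of $W$, or a network on $W$ without a root. In either case $|D^t|<m$ for every $t$. Set
$$q_t=\frac1{m-|D^t|+1}<1,\qquad \bar v^t=e_t+q_t\sum_{s\in D^t\setminus\{t\}}e_s .$$
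Then $L_s\bar v^t=0$ for each descendant $s$ of $t$, and $L_t\bar v^t=1-q_t>0$. All proper principal submatrices of $L$ are nonsingular. Induction in (3) therefore shows that, at $\eta=0$,
$$v^t=\bar v^t,\qquad M_t=(1-q_t)L_t .$$
Consequently, for small $\eta$, all networks on proper subsets have nonsingular matrices, and $v^t=\bar v^t+O(\eta)$.

Let $P$ be a network on $W$ without a root. Dividing equation $t$ by $\ell_tv^t>0$ turns its equilibrium system into
$$\widetilde M^Px=\mathbf 1,\qquad \widetilde M^P=L+\eta(B^P-\theta I)+O(\eta^2),\qquad B^P_{ts}=\frac{\alpha_{ts}\bar v^t_s}{1-q_t}.$$
The adjugate of $L$ is $\frac1m\mathbf 1\mathbf 1^\top$, so

$$\det\widetilde M^P=\eta(\theta_P-\theta)+O(\eta^2),\qquad \theta_P=\frac1m\sum_{t,s}B^P_{ts}. \tag{5}$$

As a linear form in $\alpha$, the quantity $\theta_P$ has support $\{(t,s):s\in D^t\}$, and this support determines $P$. Hence $\alpha$ can be fixed so that the numbers $\theta_P$ are distinct. Choose a compact interval $\Theta$ containing $\theta_{P_0}$ in its interior and containing no other $\theta_P$.

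Fix a sufficiently small $\eta>0$. By (5) and Lemma 4.3(3), every network other than $P_0$ has a nonsingular matrix throughout $\Theta$. Its equilibrium and costs are therefore bounded on $\Theta$. The determinant for $P_0$ has opposite signs at the endpoints of $\Theta$. Let $\theta^*$ be its smallest zero in $\Theta$, and let $\theta$ increase to $\theta^*$. The corresponding games are regular.

At $\theta^*$, a unit left null vector $y$ of $\widetilde M^{P_0}$ satisfies $y^\top L=O(\eta)$. Thus $y$ is close to $\pm\mathbf 1/\sqrt m$, so $y^\top\mathbf 1\ne0$ and the limiting system has no solution. It follows that $\|x(P_0)\|\to\infty$. The Hessians have positive definite limits, so every $f^t(x(P_0))$ tends to $+\infty$. This gives (4). ∎

**Lemma 4.5.** Every network on a nonempty node set can be singled out.

*Proof.* The proof is by induction on $|W|$. For one node, the cost $\frac12x^2-x$ suffices, since the only other network has no nodes and has equilibrium 0. By Lemma 4.4, it remains to treat a network $P_0$ with root $k$ and $|W|\ge2$.

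Put $Q=P_0-k$. Take a game from a sequence singling out $Q$, with variables $y$ and costs $g^t=\frac12y^\top H^ty-\langle b^t,y\rangle$. By rescaling the vectors $b^t$ together, it can be arranged that $\rho=\|y(Q)\|>1$ is arbitrarily large while all other equilibria have norm at most 1. Set $a=y(Q)/\rho$ and define
$$f^k=\tfrac12x_k^2-\langle a,y\rangle,\qquad
f^t=\tfrac12y^\top H^ty-x_k\langle b^t,y\rangle+\tfrac12\Gamma x_k^2\quad(t\ne k).$$
Choose $\Gamma$ so large that each $f^t$, $t\ne k$, has a positive definite Hessian, and that $|g^t|\le\Gamma/4$ at all the old equilibria.

A network omitting $k$ has its old matrix, and its equilibrium is 0. In a network $P$ containing $k$, the row $M_k$ equals $e_k^\top$. Hence $v^t_k=0$ for $t\ne k$, and by induction these $v^t$ are the old vectors for $P-k$. The new matrices are thus block triangular and nonsingular.

The equations of the nodes $t\ne k$ are the old ones with right-hand sides multiplied by $x_k$. Let $P_k$ be the restriction of $P$ to the descendants of $k$. Then the $y$-part of $v^k$ is $y(P_k)$, and the equilibrium satisfies
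$$x_k=\langle a,y(P_k)\rangle,\qquad y=x_k\,y(P-k),\qquad f^t=x_k^2\big(g^t(y(P-k))+\Gamma/2\big).$$

Now $P_k=Q$ only when $P=P_0$. At $P_0$, therefore, $x_k=\rho$ and the equilibrium has norm at least $\rho^2$. At any other network, $|x_k|\le1$ and the norm is at most $1+\rho$. The ratios in (4) are at most $(1+\rho)/\rho^2$ and $3/\rho^2$.

Finally, adding a small multiple of the squared norm to $f^k$ makes the game definite. By Lemma 4.3(2), this changes the ratios arbitrarily little. ∎

**Theorem 4.6.** Every table in $\operatorname{Int}K$ is a finite average of tables of definite determinate scalar games. It is also the table of a single definite determinate unconstrained game. Hence $K$ is exactly the closure of the set of tables of determinate unconstrained games.

*Proof.* Let $T$ consist of the finite sums of tables of definite regular scalar games on $[N]$. By Lemma 4.3(2), $\overline T$ contains the tables of regular games with semidefinite Hessians. Since costs can be scaled separately, $\overline T$ is closed under replacing a row by zero. Thus only row $i$ has to be examined in Lemma 4.2.

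(A) Single out $P_0$, and divide $f^i$ by $f^i(x(P_0))$.

(B) Single out $Q$ on $[N]\setminus\{i\}$, with variables $y$. Add node $i$ with cost $x_i^2+\|y\|^2$, leaving the other costs unchanged. Then $v^i=e_i$ and $M_i=2e_i^\top$, so the game is regular, with $x_i=0$ and $y=y(P-i)$. Row $i$ is $\|y(P-i)\|^2$. Divide it by $\|y(Q)\|^2$.

(C) Take
$$f^i=\tfrac12(x_i-x_j)^2-x_j,\qquad f^j=\tfrac12x_j^2-x_i,\qquad f^t=\tfrac12x_t^2\quad(t\ne i,j).$$
In every network, $M_t=e_t^\top$ for $t\ne i$, and so $v^i=e_i$ and $M_i=(e_i-e_j)^\top$. The game is regular. The only right-hand side which can be nonzero is $\beta_j=\chi((j,i)\in P)$. Hence $x_i=x_j=\beta_j$ and $c_i(P)=-\beta_j$.

Lemma 4.2 gives $\operatorname{Int}K\subseteq T$. The remaining claims follow from direct sums and Lemma 4.1. ∎

By Carathéodory's theorem, $N|\mathcal N|$ summands suffice, so the single game has at most $N^2|\mathcal N|$ variables. Exponential size cannot be avoided. For fixed index sets, the table of an unconstrained game is a semialgebraic function of $N\binom{n+2}2$ coefficients. Such functions do not increase dimension, so almost every table requires $\binom{n+2}2\ge|\mathcal N|\ge2^{\lfloor N^2/4\rfloor}$.

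### 4.2 Potential Games

The preceding constructions use nearly singular equations and unrelated costs. It is natural to ask whether aligned incentives impose further inequalities.

Call a game a *potential game with complements* if there is a quadratic function $\Phi$ such that each $f^i-\Phi$ is independent of $x^i$, and the Hessian of $\Phi$ is positive definite with nonpositive off-diagonal entries. These are exact potential games in the sense of [11]. The costs of the constellation game have this form. Costs in this class cannot be scaled separately, so a different construction is needed.

A *path game* is specified by a word $w_1\cdots w_m$ in the nodes, together with a set of *marked* positions $t\ge2$, each satisfying $w_t\ne w_{t-1}$. Node $w_t$ owns the unconstrained variable $x_t$, and $x_0$ is a constant with no owner. For small $\epsilon>0$, the cost of node $k$ is

$$g^k=\frac12\sum_{t:\,k\in\{w_{t-1},w_t\}}(x_t-\epsilon x_{t-1})^2+\frac12\sum_{t\text{ marked}:\,w_t=k}x_{t-1}^2+\frac\epsilon2\sum_{t=1}^mx_t^2 .$$

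This is a definite potential game with complements, with
$$\Phi=\frac12\sum_{t=1}^m(x_t-\epsilon x_{t-1})^2+\frac\epsilon2\sum_{t=1}^mx_t^2 .$$

Fix a network $P$. Let $I_t$ be the largest interval of positions containing $t$ whose other positions are all owned by descendants of $w_t$. Put $\kappa_t=0$ if $t$ is marked and $(w_t,w_{t-1})\in P$, and put $\kappa_t=1$ otherwise.

**Lemma 4.7.** For small $\epsilon$, there are vectors $v^t$ such that the slices of node $k$ are translates of $\operatorname{span}\{v^t:w_t=k\}$. These vectors are unaffected by adding linear terms to the costs. The equilibrium equations are
$$E_t(x):=\langle v^t,\nabla g^{w_t}(x)\rangle=0,\qquad t\in[m].$$
Their matrix is $M=I+O(\epsilon)$, so the game is determinate. Moreover:

1. The vector $v^t$ is supported on $I_t$, with $v^t_t=1$ and $v^t_s=O(\epsilon^{|s-t|})$. If $t-1\in I_t$, then $v^t_{t-1}=\epsilon+O(\epsilon^2)$.
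2. In the coordinates $x_t=\epsilon^tz_t$, $0\le t\le m$,
$$\epsilon^{-t}E_t=(z_t-\kappa_tz_{t-1})+\nu_t(z_s-\kappa_sz_{s-1})+O(\epsilon\|z\|) \tag{6}$$
for some $s<t$ and some $\nu_t=O(1)$. The middle term is absent if the letter $w_t$ has not occurred earlier.

*Proof.* Call a matrix *decaying* if its $(s,t)$ entry is $O(\epsilon^{|s-t|})$. Products of decaying matrices are decaying. By the Neumann series, so is the inverse of a decaying matrix of the form $I+O(\epsilon)$. The Hessian of $g^k$ is tridiagonal and decaying, and its diagonal entries at positions owned by $k$ are $1+O(\epsilon)$.

Proceed upward through the network. Let $Z$ be the set of positions owned by descendants of $k$, and assume the claims on slices and claim 1 for these descendants. Then the rows $M_s$, $s\in Z$, are decaying, and $M_{ZZ}=I+O(\epsilon)$. Each such row is supported on $I_s$ and its two neighboring positions. Since $I_s\subseteq Z$, the matrix $M_{ZZ}$ is block diagonal, with one block for each maximal interval in $Z$.

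The descendants' equations determine $x_Z$ from the other variables. The slice directions are thus given, for $w_t=k$, by
$$v^t_t=1,\qquad v^t_Z=-M_{ZZ}^{-1}M_{Z,t},$$
with all other entries zero. Only the blocks adjacent to $t$ contribute, which gives the stated support and decay. By convexity, optimality for $k$ is equivalent to the equations $E_t=0$ with $w_t=k$.

If $t-1\in Z$, then $t\notin I_{t-1}$ by acyclicity. Hence $M_{t-1,t}=-\epsilon$, and $v^t_{t-1}=\epsilon+O(\epsilon^2)$. This completes the induction.

For claim 2, let $k=w_t$. Differentiation gives
$$\epsilon^{-s}\partial_sg^k=\chi(k\in\{w_{s-1},w_s\})(z_s-z_{s-1})+\chi(s+1\text{ marked},\ w_{s+1}=k)\,z_s+O(\epsilon\|z\|).$$
The quantity $\epsilon^{-t}E_t$ is the sum of these expressions over $s\in I_t$, with weights $\epsilon^{s-t}v^t_s$. The weights are bounded, and they are $O(\epsilon^2)$ for $s>t$. Up to the error term, $s=t$ contributes $z_t-z_{t-1}$.

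For $s<t$, the owner $w_s$ is a descendant of $k$. The second indicator can then be nonzero only for $s=t-1$, and it contributes $(1-\kappa_t)z_{t-1}$. The first indicator can be nonzero only at the left end of $I_t$, and only if $w_{s-1}=k$. In that case $\kappa_s=1$ by acyclicity, which gives the middle term of (6). ∎

**Theorem 4.8.** Every table in $\operatorname{Int}K$ is the table of a definite determinate unconstrained potential game with complements.

*Proof.* Let $T$ be the set of tables of such games. It is closed under sums, positive multiples and the addition of constants to rows. Fix $i$. The three families in Lemma 4.2 are constructed in turn, after one preliminary step.

Let $W$ be either $[N]$ or $[N]\setminus\{i\}$. For each network $P'$ on $W$, form a word as follows. For every ordered pair $(a,b)\notin P'$ of distinct nodes of $W$, write the letters $b\,a$ and mark the second. Then append each node other than $i$ once, unmarked. Take $x_0=1$.

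The leading part of (6) is unit lower triangular with bounded entries, and its solution satisfies $z_t=\kappa_tz_{t-1}$. At the equilibrium of $P$, therefore, the last variable of this path game satisfies
$$z_m\to\prod_t\kappa_t=\chi(P|_W\subseteq P')\qquad(\epsilon\to0).$$
The inclusion matrix of the networks on $W$ is unit triangular when they are ordered by size, and so it is invertible.

Fix a small $\epsilon$, and let $G_W$ be the direct sum of these path games over all $P'$. Its equilibrium depends only on $P|_W$. By invertibility, every function of $P|_W$ equals $\ell(x(P))$ for some linear combination $\ell$ of the last variables of the paths. None of these variables is owned by $i$. Thus multiplying all costs of $G_W$ by $\delta>0$, and then adding $\ell^2$ to the cost of $i$, gives another definite potential game with complements.

(A) Take $W=[N]$ and $\ell(x(P))=\chi(P=P_0)$. If $i$ is not the root of $P$, the appended part of each word contains a node outside $D^i$. By Lemma 4.7(1), $\ell$ is then constant on every slice of $i$, so the modification changes no solution graph.

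If $i$ is the root of $P$, then $P\ne P_0$. The old equilibrium minimizes both the old cost and $\ell^2$ on the slice of $i$, so it remains the unique equilibrium. As $\delta\to0$, the table tends to $u^{i,P_0}$.

(B) Take $W=[N]\setminus\{i\}$ and $\ell(x(P))=\chi(P-i=Q)$. Node $i$ owns no variable, and its slices are single points. Again no equilibrium changes, and $\delta\to0$ gives the required table.

(C) Use an unmarked word listing every node once, with $w_1=i$, $w_2=j$ and $x_0=0$. Change two of the costs to
$$f^i=g^i-\epsilon^{1-N}x_N,\qquad f^j=g^j-\epsilon^{-1}x_1 .$$
The potential is unchanged. The equilibrium equations become
$$Mx=\epsilon^{1-N}v^1_N\,e_1+\epsilon^{-1}v^2_1\,e_2 .$$
By (6), $(M^{-1})_{ts}=\epsilon^{t-s}(1+O(\epsilon))$ for $t\ge s$. There are three cases.

- If $(j,i)\in P$, the right-hand side is $(1+O(\epsilon))e_2$. Then $x_1=O(\epsilon)$ and $x_N=\epsilon^{N-2}(1+O(\epsilon))$. Hence $c_i=-\epsilon^{-1}+O(1)$, and the other costs are $O(1)$.
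- If $i$ is the root, $Mv^1$ is a multiple of $e_1$, so $v^1_N=\epsilon^{N-1}(1+O(\epsilon))$. The right-hand side is $(1+O(\epsilon))e_1$. Then $x_1=1+O(\epsilon)$ and $x_N=O(\epsilon^{N-1})$. Hence $c_j=-\epsilon^{-1}+O(1)$, and the other costs are $O(1)$.
- Otherwise, $x=0$.

Multiplying the table by $\epsilon$ and letting $\epsilon\to0$ shows that $\overline T$ contains
$$-\sum_{P:\,(j,i)\in P}u^{i,P}-\sum_{P\text{ with root }i}u^{j,P}.$$
The second sum is cancelled by adding tables of type (A) for node $j$.

Lemma 4.2 now applies. Every node can be given a variable by adding the scalar game with common cost $\|x\|^2$, whose table is zero. ∎

## 5 Constrained Games

If Definition 3.2 used global minimizers, the argument of Lemma 4.1 would prove (2) under any constraints. With local minimizers, a branch of solutions can disappear as a parameter varies, a familiar effect in parametric optimization [6]. A root may then have no local minimizer on the branch containing its former equilibrium. The next two lemmas produce this effect in prescribed networks only.

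**Lemma 5.1.** Let $i,j,k$ be distinct nodes and let $\delta>0$. There is a determinate closed game, with at most two variables per node and only two sign constraints, in which
$$c_i(P)=\begin{cases}27\delta&\text{if $i$ is not the root},\\ 7\delta+\tfrac14\chi((j,k)\in P)&\text{if $i$ is the root}.\end{cases}$$

*Proof.* List the nodes as $w_1=i,\dots,w_{N-1}=j,\ w_N=k$, and abbreviate $r=x_{N-2}$. The game is as follows.

| Node | Private vars | Cost | Feasible set |
|---|---|---|---|
| $i$ | $x_1$ | $d^2+\delta(x_1+2)^2+3\delta(x_N-1)^2$ | $x_1\le0$ |
| $w_t$, $2\le t\le N-2$ | $x_t$ | $(x_t-x_{t-1})^2$ | unconstrained |
| $j$ | $x_{N-1},\ d$ | $(x_{N-1}-r)^2+d^2+(y-1)^2$ | unconstrained |
| $k$ | $x_N,\ y$ | $(x_N-x_{N-1})^2+(y-r-d)^2$ | $y\ge0$ |

Associate a rule with each node. Every $w_t$ with $t\ge2$ sets $x_t=x_{t-1}$. Node $i$, unless it is the root, sets $x_1=-2$. Node $k$ also sets $y=(r+d)_+$. Node $j$ also sets $d=0$ if $(j,k)\notin P$. If $(j,k)\in P$, it instead requires

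$$\big(d=0,\ r<0\big)\qquad\text{or}\qquad\big(d=\tfrac{1-r}2,\ r>-1\big). \tag{7}$$

The claim is that $S^l$ is given by the rules of the nodes in $D^l$, except when $l=i$ is the root. This is proved upward through the network.

Two consequences of the induction hypothesis are used. First, on a slice of $w_t$, the variables $x_1,\dots,x_{t-1}$ are constant, since each is fixed, copies its predecessor, or equals $-2$. Second, from any point of the slice, a small feasible change in the private variables of $w_t$ extends continuously within the slice. This holds because the rules are continuous on each branch and the conditions on $r$ in (7) are open.

These facts give the copying rules. They also give the rule for $y$, since $r$ and $d$ are constant on a slice of $k$.

For node $j$, if $(j,k)\notin P$, then $y$ is fixed and $d=0$ is optimal. Otherwise $d$ locally minimizes $d^2+((r+d)_+-1)^2$. The minimizers away from the kink are exactly those in (7). At the kink, the left derivative is $2d$ and the right derivative is $2d-2$, so the kink is never a local minimizer.

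For node $i$, when it is not the root, some $w_t$ lies outside $D^i$. Hence $x_N$ is constant on each slice. The variable $d$ is also constant, unless $j\in D^i$ and $(j,k)\in P$. In that case the missing node has $2\le t\le N-2$, so $r$ is constant and $d$ takes at most two values. Thus $d$ is always locally constant, and local optimality means $x_1=-2$. The claim follows.

If $i$ is not the root, the rules have the unique solution $x_t=-2$, $d=y=0$. The cost of $i$ is $27\delta$.

If $i$ is the root, all $x_t$ equal a common value $s\le0$ on its slice. Its cost is $d^2+\delta q(s)$, where $q(s)=(s+2)^2+3(s-1)^2$ is strictly decreasing for $s\le0$. When $(j,k)\notin P$, the only local minimizer is $s=d=0$, with cost $7\delta$.

When $(j,k)\in P$, the slice consists of two separated branches: $d=0$ with $s<0$, and $d=(1-s)/2$ with $-1<s\le0$. The cost is strictly decreasing in $s$ on both. The only local minimizer is $s=0$, $d=\frac12$, with cost $7\delta+\frac14$. ∎

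**Lemma 5.2.** For each $i$ there is a determinate game, with at most two variables per node, in which $c_i(P)=72$ if $i$ is the root and $c_i(P)=65$ otherwise.

*Proof.* List the nodes as $w_1=i,\dots,w_N$. For $t\ge2$, node $w_t$ owns $x_t$ and has cost $(x_t-x_{t-1})^2$. Node $w_N$ also owns $y\ge0$, with the additional cost $(y-x_{N-1})^2$. Node $i$ owns $x_1$, subject to $x_1<2$, and has cost
$$(x_1-1)^2+(x_N+3)^2+(y-8)^2 .$$

The induction used in Lemma 5.1 gives the rules $x_t=x_{t-1}$ and $y=(x_{N-1})_+$. If $i$ is not the root, $x_N$ and $y$ are constant on its slices, so its rule is $x_1=1$. All variables then equal 1, and the cost is 65.

If $i$ is the root, it locally minimizes $(s-1)^2+(s+3)^2+(s_+-8)^2$ over $s<2$. The right derivative is $4s+4$ for $s<0$, and $6s-12<0$ for $0\le s<2$. The only local minimizer is $s=-1$, with cost 72. ∎

**Theorem 5.3.**

(a) The table of every determinate closed game lies in $K^\star$. Every table in $\operatorname{Int}K^\star$ is realized by such a game, using only sign constraints on private variables.

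(b) Every array in $\mathbb R^{[N]\times\mathcal N}$ is the table of a determinate game.

In both cases, the realized table is also a finite average over games of the same class with at most two variables per node.

*Proof.* (a) Necessity is Lemma 4.1. Let $T$ consist of the finite sums of tables of determinate games with at most two variables per node and only closed sign constraints on private variables. Theorem 4.6 gives $K\subseteq\overline T$.

In Lemma 5.1, let $\delta\to0$ and scale the costs of the nodes other than $i$ toward zero. Summing over $i,j,k$ gives a table $h\in\overline T$. Its entry $h_i(P)$ is positive if $i$ is the root of $P$ and $P$ is not a star, and it is zero otherwise. (For $N=2$, take $h=0$.)

The positive entries of $h$ are precisely the left-hand sides of the inequalities (2) omitted from $K^\star$. Thus for $c\in K^\star$ and large $\mu$, the table $c-\mu h$ lies in $K$. Hence $K^\star\subseteq\overline T$, and (1) gives $\operatorname{Int}K^\star\subseteq T$. A direct sum produces a single game.

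(b) Allow all the constraints of Definition 3.1 in the definition of $T$. After shifting and rescaling rows, Lemma 5.2 places the table $h_i(P)=\chi(i\text{ is the root of }P)$ in $\overline T$. For any array $c$, the table $c-\mu h$ lies in $K$ once $\mu$ is large. Hence $\overline T$ is the whole space, and by (1) so is $T$. ∎

## 6 Examples

### 6.1 Four-Node Rankings

The experiment in [9] draws four-node games from a distribution invariant under relabeling. It ranks 47 configurations, which are the networks with a distinguished node up to isomorphism, by the average relative cost of that node.

The distinguished node is a source in 22 configurations. These form five groups, according to the network $Q$ on the other three nodes. A configuration within a group is specified by a descendant-closed subset of $Q$, up to symmetry.

| Network $Q$ | Size of group |
|---|---|
| Edgeless | 4 |
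| One edge and an isolated node | 6 |
| One parent with two children | 4 |
| Two parents with one child | 4 |
| Chain | 4 |

The inequalities (2) reduce to 17 comparisons. In each group, the configuration with the distinguished node as root must come first. Only the three comparisons in the first group belong to $K^\star$.

**Corollary 6.1.** Consider finitely supported distributions of determinate four-node games, invariant under relabeling. The number of strict rankings of the 47 configurations attainable by average cost is $47!/1536$ for unconstrained games, $47!/4$ for closed games, and $47!$ for all games. One variable per node suffices in the first case, and two suffice in the others.

*Proof.* Averaging preserves the inequalities of Lemma 4.1. The groups are disjoint and $4\cdot6\cdot4\cdot4\cdot4=1536$, so the stated numbers count the rankings consistent with them.

Given such a ranking, assign increasing values to the configurations. Let $c_i(P)$ be the value of $P$ with node $i$ distinguished. Theorem 4.6 or 5.3 expresses $c$ as a finite average. Since $c$ is invariant under relabeling, relabeling the games uniformly at random preserves this average. ∎

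The costs in each instance can be shifted so that all Nash costs equal 1. The same rankings are therefore attained by average relative cost. For example, the edgeless network can be second and the chain headed by the distinguished node 44th, even without constraints. In the constellation game these two are 47th and first. By Theorem 4.8, the potential and the complementarity of that game do not by themselves explain its ranking.

### 6.2 Orders of Play

No inequality (2) compares two chains, since the only source of a chain is its root. Any assignment of costs to the $N$ players under the $N!$ sequential orders thus extends to a table in $\operatorname{Int}K$. It is consequently realized by one definite potential game with complements.

Hierarchy can also harm everyone. Set $c_i=-1$ at the star rooted at $i$, and $c_i=0$ at the edgeless network. Set $c_i=1$ at the other networks rooted at $i$, and $c_i=2$ elsewhere. This table lies in $\operatorname{Int}K$. In the resulting game, every node strictly prefers simultaneous play to every other network except its own star.

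### 6.3 A Harmful Promotion

Take $N=3$, $(i,j,k)=(1,2,3)$ and $\delta=1/100$ in Lemma 5.1. The game has five variables and a unique equilibrium in every network. Node 1 pays $0.27$ when the only edge is $2\to3$. It pays $0.32$ when placed at the head of the chain $1\to2\to3$, although its former equilibrium is still feasible there.

## 7 Conclusion

The comparisons between networks which hold for all convex quadratic games with unique equilibria were determined. They are the commitment inequalities in the unconstrained case, and their restriction to stars in the closed case. None hold in general. In the unconstrained case, neither scalar decisions nor a potential with complements adds any further linear inequality.

Several matters remain open. The attainable tables on the boundaries of $K$ and $K^\star$ were not classified. A single game with few variables has too few parameters to produce every table, so its table obeys nonlinear relations which averaging removes. The constructions also use widely separated scales. It would be useful to know which approximate comparisons hold when the Hessians are uniformly well conditioned.
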